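# A SECOND BREAKPOINT DOUBLES THE ASYMPTOTIC VC DIMENSION OF TWO-INPUT, ONE-HIDDEN-LAYER NETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider single-hidden-layer nets with $k$ hidden units, a fixed number $N\ge2$ of inputs, and a fixed piecewise polynomial activation having at least two breakpoints. Their Vapnik-Chervonenkis dimension is shown to be $(1+o(1))Nk\log_2k$ as $k\to\infty$. This covers every piecewise polynomial sigmoid. For two inputs, such sigmoids give asymptotically twice the VC dimension of thresholds, while direct input to output connections leave the leading term unchanged. We also show that, for classifying generic sets, direct connections improve threshold nets asymptotically by a factor of at most $(N+1)/N$.

## 1 Introduction

Sontag [14] compared three kinds of nets with one layer of $k$ hidden units: threshold nets, threshold nets with direct connections from the inputs to the output, and sigmoidal nets. He proved that either modification at least doubles, asymptotically, the number of points that can always be classified arbitrarily. For the Vapnik-Chervonenkis (VC) dimension with two inputs, he obtained the respective lower bounds $2k+1$, $4k+3$ and $4k-1$, and he conjectured a similar doubling of the linear estimate for any number $N$ of inputs.

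These last statements compare lower bounds. Here we ask whether the VC dimension itself doubles, which requires knowing its leading constant. We find that constant for every piecewise polynomial sigmoid, including the saturated linear function studied in [14]: the dimension is asymptotic to $Nk\log_2k$ for each fixed $N\ge2$. Threshold nets, even with direct connections, cannot exceed $(N-1+o(1))k\log_2k$. In the plane, such sigmoids gain a factor of exactly two in the limit, and direct connections gain nothing.

The difference comes from the gain of a unit. Rescaling the input of a threshold has no effect. A sigmoid with two breakpoints, however, is singular along two parallel hyperplanes, and its gain sets their distance. We show that this one parameter can store a further $\log_2k$ bits. Further breakpoints and pieces of higher degree add nothing to the leading term.

There are two obstacles to using this parameter. The first is that a unit affects the points far from its two hyperplanes as well as those near them. We therefore arrange the points in tiny clusters. The unwanted effect is then a polynomial on each cluster, and $o(k)$ extra units cancel it exactly. The second obstacle is that *every* coloring must be implemented, whereas a random construction naturally handles only most colorings. We give each point a long random tag, whose successive digits offer many fresh chances of success against any one coloring.

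We also revisit the measure introduced in [14] for generic sets. For planar threshold nets with direct connections, it was bounded there by $4k+3$, which left room for a doubling. We lower this bound to $3k+4$ and give a corresponding bound in every dimension.

Definitions come first, followed by the statements of the results and a few lemmas. We then prove the upper bounds, and after them the lower bound, which takes most of the work. The last section lists some open problems.

We end this introduction with earlier work. Upper bounds of order $k\log k$, for fixed $N$, are in [4] for thresholds and in [2], [1] for piecewise polynomial activations. Superlinear lower bounds go back to Maass [10], for two hidden layers, and Sakurai [13], for one hidden layer and many real inputs. Csikós, Kupavskii and Mustafa [5] obtained order $Nk\log k$ for unions of half-spaces when $N\ge4$. The survey [6] applies this to rectifier nets and notes that even the order of growth was undetermined for $N=2,3$. Sigmoids are known to beat thresholds at unbounded depth [9], but the bounds just listed do not separate them for one hidden layer.

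Our construction borrows the incidence grid of Elekes [8], decision lists [11], exposure in several rounds as in the Ramsey theory of random sets [12], and Talagrand's inequality [15]. Random set systems were used for a $k\log k$ lower bound in [7].

## 2 Dichotomies and Nets

We follow the notation of [14]. A *dichotomy* of a finite set $S\subseteq\mathbb R^N$ is a coloring of $S$ by the signs $\pm1$. A function *implements* it if its value at each point is nonzero and has the prescribed sign. A class of functions *shatters* $S$ if it implements every dichotomy of $S$.

**Definition 2.1** A *$(k,\theta)$-net* with $N$ inputs is a function
$$f(u)=w_0+v_0\cdot u+\sum_{i=1}^k w_i\,\theta(v_i\cdot u-\tau_i).$$
It has *no direct connections* if $v_0=0$. Each term of the sum is a *unit*.

For nets with no direct connections, $\overline\mu(k,\theta,N)$ denotes the VC dimension, that is, the largest size of a shattered set. We write $\mu(k,\theta,N)$ for the largest $l$ such that the shattered sets are dense among all $l$-element sets. A superscript $d$ means that direct connections are allowed.

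**Definition 2.2** A function $\theta:\mathbb R\to\mathbb R$ is *piecewise polynomial with breakpoints* $\beta_1<\dots<\beta_q$ if it agrees with polynomials $\theta_0,\dots,\theta_q$ on the successive open intervals determined by these points, and $\theta_{i-1}\ne\theta_i$ for each $i$. Its values at the breakpoints are arbitrary.

The Heaviside function $\mathcal H$, equal to 1 for $x>0$ and to 0 otherwise, has one breakpoint. So does the rectifier $\max(x,0)$. The saturated linear function $\pi(x)=\max(-1,\min(x,1))$ has two.

**Remark 2.3** A *sigmoid*, in the sense of [14], has distinct finite limits at $\pm\infty$ and a nonzero derivative at some point. If it is piecewise polynomial, its outer pieces are constant and some other piece is not. It therefore has at least two breakpoints. □

## 3 Statement of Results

Throughout, $N$ and the activations are fixed, and implied constants may depend on them.

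**Theorem 1** *Let $N\ge2$, and let $\theta$ be piecewise polynomial with at least two breakpoints. Then, as $k\to\infty$,*
$$\overline\mu(k,\theta,N)=(1+o(1))\,Nk\log_2k ,$$
*and the same holds for $\overline\mu^d(k,\theta,N)$.*

**Theorem 2** *Let $\theta$ be as in Theorem 1, and let $\vartheta$ be piecewise polynomial with exactly one breakpoint, for instance $\vartheta=\mathcal H$. Then*
$$\lim_{k\to\infty}\frac{\overline\mu(k,\theta,2)}{\overline\mu(k,\vartheta,2)}=2,\qquad \lim_{k\to\infty}\frac{\overline\mu^d(k,\vartheta,2)}{\overline\mu(k,\vartheta,2)}=1 .$$
*Moreover, for every $N\ge2$,*
$$\liminf_{k\to\infty}\frac{\overline\mu(k,\theta,N)}{\overline\mu^d(k,\vartheta,N)}\ge\frac N{N-1}.$$

**Theorem 3** *For all $k\ge1$ and $N\ge1$,*
$$\mu^d(k,\mathcal H,N)\le (N+1)k+2N .$$

For $N=1$ the last bound is attained, by [14, Theorem 1]. Baum [3] proved $\mu(k,\mathcal H,N)\ge2N\lfloor k/2\rfloor$. Thus direct connections double the measure $\mu$ asymptotically only when there is a single input.

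## 4 Some Basic Lemmas

**Lemma 4.1** Let $P$ be a nonzero polynomial of degree $d$ in one variable, and let $V\subseteq\mathbb R^{N+1}$ be open and nonempty. The functions $P(v\cdot u-\tau)$, $(v,\tau)\in V$, span the polynomials in $u$ of degree at most $d$.

*Proof.* Suppose that a linear functional on this space annihilates them. Its value on $P(v\cdot u-\tau)$ is a polynomial in $(v,\tau)$, so it vanishes identically. Taking the part of degree $d$ in $(v,\tau)$, we see that the functional annihilates every $(v\cdot u-\tau)^d$. Expanding this power shows that it annihilates every monomial. ∎

**Remark 4.2** On a finite set, there is a nonempty open set of weights for which all arguments of $\theta$ lie below $\beta_1$. By Lemma 4.1, any linear combination of functions $\theta_0(v\cdot u-\tau)$ is therefore computed on that set by $O(1)$ units of type $\theta$. Hence a $(k,\theta-\theta_0)$-net agrees there with a $(k+O(1),\theta)$-net, and no direct connections need be added. For the lower bound in Theorem 1 we may thus assume that $\theta_0=0$. □

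**Lemma 4.3** Let $\theta$ be piecewise polynomial with $q\ge1$ and $\theta_0=0$, and let $d$ be the largest degree of a piece. Let $Z\subseteq\mathbb R^N$ be finite. There are disjoint closed balls of positive radius centered at the points of $Z$ with the following property. For each ball and each polynomial $P$ of degree at most $d$, some sum of $O(1)$ units equals $P$ on that ball and vanishes on all the others. The implied constant does not depend on $Z$.

*Proof.* Put $\Delta=\beta_q-\beta_1+1$ and form the finite difference
$$\psi(x)=\sum_{i=0}^{d+1}(-1)^i\binom{d+1}{i}\theta(x-i\Delta).$$
This function has bounded support, and it equals $\theta$ for $x<\beta_q+1$. So it is a polynomial of degree exactly $d$ on some open interval.

Given $z\in Z$, start with a linear form that is injective on $Z$. Scale and translate it to obtain an affine function that sends $z$ into this interval and the rest of $Z$ outside the support of $\psi$. The same then holds for small balls around these points, and for all nearby affine functions. Apply Lemma 4.1. At most $(d+2)\binom{N+d}{d}$ units are used. ∎

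We shall also need the following theorem of Talagrand [15, Theorem 4.1.1].

**Result.** Let $\xi=(\xi_x)$ be a finite family of independent random variables, each with finitely many values, and let $F$ be a nonempty set of outcomes. Put
$$\operatorname{dist}(\xi,F)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{\xi'\in F}\ \sum_{x:\,\xi_x\ne\xi'_x}\alpha_x .$$
Then $\Pr(F)\Pr(\operatorname{dist}(\xi,F)\ge t)\le e^{-t^2/4}$ for every $t\ge0$. ∎

## 5 Upper Bounds

### 5.1 The VC Dimension

This is the usual counting argument (see [4], [2]), with the order of the units disregarded.

**Proposition 5.1** Let $N\ge2$ and let $\theta$ be piecewise polynomial with $q\ge1$ breakpoints. Put $E=N$ if $q=1$, and $E=N+1$ otherwise. Then
$$\overline\mu^d(k,\theta,N)\le(E-1)k\log_2k+O(k\log\log k).$$

*Proof.* Let $S$ be a shattered set of size $n$. The *type* of a unit is the list of signs, zero included, of the numbers $v\cdot u-\tau-\beta_i$ for $u\in S$ and $i\le q$. Types correspond to the faces of an arrangement of $qn$ hyperplanes in $\mathbb R^{N+1}$. When $q=1$ these hyperplanes have a common point. In either case there are $O(n^E)$ types.

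Once the multiset of the $k$ types is fixed, the restrictions of the nets to $S$ lie in a linear space of dimension at most $ck$, for an integer constant $c\ge2$. We may assume $n\ge ck$. By Sauer's lemma, such a space implements at most $(en/ck)^{ck}$ dichotomies. There are at most $(O(n^E/k))^k$ multisets of types, so
$$2^n\le \big(O(n^E/k)\big)^k\,(en/ck)^{ck}.$$
With $x=n/k$, this gives $x\le(E-1)\log_2k+O(\log x)$. Hence $x=O(\log k)$, and the claim follows. ∎

### 5.2 Generic Sets

We prove Theorem 3. As in [14, Section 9.4], we use the fact that the hidden units can produce only finitely many binary matrices.

Let $l=(N+1)k+2N+1$, and let $R$ be large in terms of $k$ and $N$. Consider the open class of sets $\{u_1,\dots,u_l\}$ in which the $i$th coordinate of $u_j$ lies in $(R^{ij},2R^{ij})$. It suffices to show that no $(k,\mathcal H)$-net $f$ implements the alternating coloring on such a set. Suppose that $f$ does.

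For a vector with positive entries, call the quotient of an entry by the preceding entry a *ratio*. Consider a positive square matrix of order at most $N+1$ in which every ratio of each row is at least $R/64$ times every ratio of the earlier rows. Its determinant is positive. Indeed, undoing an inversion of a permutation multiplies the absolute value of the corresponding term by at least $R/64$, so the diagonal term dominates.

This applies to any $N+1$ of the vectors $(1,u_j)$, and to any $N$ of the vectors $u_{j+1}-u_j$, taken in order. By Cramer's rule, the linear relation among $N+2$ vectors of the first kind has alternating coefficients, as does the relation among $N+1$ vectors of the second kind. Two facts follow:

1. Each threshold $\mathcal H(v_i\cdot u-\tau_i)$ changes value along at most $N$ of the edges $[u_j,u_{j+1}]$.
2. The sequence $v_0\cdot(u_{j+1}-u_j)$ has at most $N-1$ sign changes.

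Call an edge *free* if every threshold is constant on it. By the first fact there are at least $l-1-Nk=k+2N$ free edges. On a free edge $[u_j,u_{j+1}]$, the function $f$ equals $v_0\cdot u$ plus a constant, and it changes sign. Thus $v_0\ne0$, and $f$ vanishes at some point $p_j$ of the edge. By the second fact there are at most $N-1$ pairs of adjacent free edges. We can therefore choose $k+N+1$ free edges, no two of them adjacent.

Form the binary matrix whose rows list the constant 1 and the values of the $k$ thresholds on the chosen edges. Its left kernel has dimension at least $N$. So it contains $N$ vectors $(c_j)$ whose last nonzero entries equal 1 and occupy distinct positions. Since there are finitely many such matrices, these vectors can be chosen with entries bounded in terms of $k$ and $N$. For each of them, the equations $f(p_j)=0$ give
$$v_0\cdot\sum_j c_jp_j=0 .$$

Let $j$ be the index of the last nonzero entry. Because the chosen edges are nonadjacent and $R$ is large, each coordinate of the sum is within a factor 2 of that of $p_j$. The ratios of the sum therefore lie in $[R^j/8,\,8R^{j+1}]$. The $N$ last indices differ from each other by at least 2, so the determinant criterion shows that the $N$ sums are linearly independent. This forces $v_0=0$, a contradiction. ∎

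## 6 Lower Bounds

In this section $N\ge2$, $q\ge2$ and $\theta_0=0$, and $k$ is sufficiently large. For $h=1,2$, let $\chi_h$ be the sign of $\theta_h-\theta_{h-1}$ immediately to the right of $\beta_h$. Put $\chi=\chi_1\chi_2$. For the function $\pi$, for example, $\chi=-1$.

The parameters are
$$L=\ln k,\qquad \varepsilon=L^{-1/30},\qquad K=\lceil L^3\rceil,\qquad D=\lfloor\sqrt L\rfloor,\qquad T=K^D,$$
$$Y=\left\lfloor\frac{(1-\sqrt\varepsilon)Nk\log_2k}{K^2T}\right\rfloor,\qquad A=\left\lfloor \frac Y{T^{N+2}}\right\rfloor,\qquad M=KY,\qquad n=KTM .$$
We write $a\lesssim b$ for $a\le T^{O(1)}b$. Since $T=\exp(O(\sqrt L\ln L))$, every fixed power of $T$ is $o(k^{\varepsilon/4})$. Each of $A,Y,M$ is within a factor $T^{O(1)}$ of $k$. Also
$$(1-o(1))Nk\log_2k\ \le\ n\ \le\ (1-\sqrt\varepsilon)Nk\log_2k. \tag{1}$$
We shall shatter a set of $n$ points.

### 6.1 Sites, Blocks and Cuts

Choose a set $\Gamma$ of $K$ real numbers which, together with 1, are linearly independent over the field $\mathbb Q(\beta_1,\dots,\beta_q)$. A *site* is a pair $(j,y)$ with
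$$j\in\{1,\dots,T\},\qquad y\in\Gamma+\{1,\dots,Y\}.$$
The sites that use the same element of $\Gamma$ form a *sheet*.

Each site carries $K$ *points*, distinguished by a digit $t_0\in\{0,\dots,K-1\}$. Let $S$ be the set of all $n$ points. Each point receives further digits $t_1,\dots,t_D\in\{0,\dots,K-1\}$, chosen independently and uniformly at random. Its *tag* is the integer $t=\sum_{s=0}^Dt_sK^{D-s}$.

Let $1\le s\le D$ and $Q=K^{D-s}$. A *block of level $s$* is specified by a residue $g\in\{1,\dots,Q\}$ and a prefix $(t_0,\dots,t_{s-1})$. It consists of the points that have this prefix and whose sites satisfy $j\equiv g\pmod Q$. The $T$ blocks of level $s$ partition $S$. Each has at most one point at any site.

Fix a block. For a digit $i$, the possible tags having the given prefix and $t_s=i$ form an interval of integers. Let $t_i^*$ be its midpoint. A *direction with center $i$* is a vector $a\in\mathbb Z^{N-1}$ such that
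$$0\le a_1-4At_i^*<A,\qquad 0\le a_2,\dots,a_{N-1}<A .$$
There are $A^{N-1}$ directions with each center, and a direction determines its center. Put
$$y_a(j)=\frac{j-g}Q+a_1j+a_2j^2+\dots+a_{N-1}j^{N-1}.$$
For $1\le j\le T$, this is an integer exactly when $j\equiv g\pmod Q$. In that case it lies in $[0,Y]$, by the choice of $A$.

For $b\in\Gamma+\{1-Y,\dots,Y\}$, the *line* $(a,b)$ consists of the sites with $y-y_a(j)=b$. It lies in the sheet determined by $b$ and has at most $T/Q=K^s$ sites. A direction has $2M$ lines, $2Y$ for each sheet, and they partition the sites with $j\equiv g$. Lines of different directions share at most $N-1$ sites.

A *window* for a direction with center $i$ is either empty or an interval of digits of odd length centered at $i$. A *cut* is the set of points of the block that lie on a given line and whose digit $t_s$ is in a given window for the direction of that line. A *double cut* is a pair $(C_1,C_2)$ of cuts of one block, whose lines have the same direction and lie in different sheets.

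### 6.2 One Unit Makes a Double Cut

For a small $\eta>0$, place the point $x$ with site $(j,y)$ and tag $t$ at
$$u(x)=(j-\eta t,\ j^2,\ \dots,\ j^{N-1},\ y-2A\eta t^2)\in\mathbb R^N .$$
When $N=2$, only the first and last coordinates are present. The points at one site form a small *cluster* on a parabola, and all $n$ positions are distinct.

Let $d$ be the largest degree of a piece of $\theta$. Let $\mathcal G$ be the linear space of functions on $S$ that agree, on each cluster, with some polynomial in $u$ of degree at most $d$. By Lemma 4.3, if $\eta$ is small, each element of $\mathcal G$ is a sum of $O(n/K)$ units.

**Proposition 6.1** For any choice of digits and all small enough $\eta$, the following holds. For each double cut $(C_1,C_2)$ there is a function $\varphi$ on $S$ which is positive on $C_1$, has sign $\chi$ on $C_2$, vanishes elsewhere, and differs from a single unit by an element of $\mathcal G$.

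*Proof.* There are finitely many double cuts, so it suffices to treat one. Let its lines be $(a,b_1)$ and $(a,b_2)$, with center $i$, and assume first that $b_1<b_2$. The affine function
$$z(u)=u_N-\frac{u_1-g}Q-\sum_{l=1}^{N-1}a_lu_l$$
satisfies
$$z(u(x))=y-y_a(j)+2A\eta\big(\hat t^{\,2}-(t-\hat t)^2\big),\qquad \hat t=\frac{a_1+1/Q}{4A}.$$
Here $|\hat t-t_i^*|\le1/4$.

A nonempty window corresponds to an interval of integer tags with midpoint $t_i^*$. Every integer in this interval is strictly closer to $\hat t$ than every integer outside it. We can therefore choose $z_h=b_h+\eta\zeta_h$, with $\zeta_h$ independent of $\eta$, such that on the clusters of the line $(a,b_h)$ we have $z>z_h$ on $C_h$ and $z<z_h$ off $C_h$. For an empty window, any sufficiently large $\zeta_h$ will do.

Consider the unit $\theta(\lambda(u))$, where
$$\lambda(u)=\beta_1+(\beta_2-\beta_1)\,\frac{z(u)-z_1}{z_2-z_1}.$$
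As $\eta\to0$, the values of $\lambda$ on the cluster at $(j,y)$ have a common limit. This limit is $\beta_l$ exactly when
$$y-y_a(j)=(1-c)b_1+cb_2,\qquad c=\frac{\beta_l-\beta_1}{\beta_2-\beta_1}.$$
For $l=1,2$, this says that the site is on the line $(a,b_l)$. For $l\ge3$ it is impossible, because the right side involves two distinct elements of $\Gamma$ with nonzero coefficients and the left side only one.

Hence, for small $\eta$, the unit is a polynomial on each cluster outside the two lines. On the clusters of the line $(a,b_h)$ it equals $\theta_{h-1}(\lambda(u))$, except at the points of $C_h$. There it has the additional term $(\theta_h-\theta_{h-1})(\lambda(u))$, whose sign is $\chi_h$. Subtracting an element of $\mathcal G$ leaves only these additional terms, and multiplying by $\chi_1$ gives $\varphi$.

If $b_1>b_2$, exchange the two lines in the construction and multiply by $\chi_2$ instead. ∎

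### 6.3 Finding a Double Cut in One Block

Call a block *regular* if each of its lines carries at most $2K$ of its points. A regular block has at most $4KM$ points. Put
$$\nu_1=N-1,\qquad \nu_2=1 .$$
The next lemma says, roughly, that one can require an event of probability $k^{-\nu_1}$ on the first line together with an event of probability $k^{-\nu_2}$ on the second. If a few errors are tolerated, failure is exponentially unlikely.

**Lemma 6.2** Fix the digits $t_1,\dots,t_{s-1}$ of all points, and a regular block $B$ of level $s$. Let $R_1,R_2\subseteq U\subseteq B$. Let $m_1,m_2\ge0$ be integers, $W$ a positive odd integer, and $\Lambda\ge1$. Assume that, for $h=1,2$,
$$|R_h|\ge KM/L^2,\qquad |U|\le\Lambda^2|R_h|,\qquad W\Lambda\le L/\varepsilon^3. \tag{2}$$
Suppose that for each $h$ and each direction some lines are *selected*, which together carry at least $\varepsilon|R_h|$ points of $R_h$. Suppose also that each line selected for $h$ is assigned a window length $\kappa$, odd or zero, such that $m_h/\Lambda\le\kappa\le W$ and
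$$\binom r{m_h}\Big(\frac\kappa K\Big)^{m_h}\Big(1-\frac\kappa K\Big)^{\bar r-m_h}\ \ge\ k^{-\nu_h+\varepsilon/2}. \tag{3}$$
Here $r$ and $\bar r$ are the numbers of points of $R_h$ and of $U$ on the line, and $0^0=1$.

Then, except with probability at most $\exp(-\varepsilon^{11}\min_h|R_h|)$ over the digits $t_s$ of the points of $U$, there is a double cut, made with selected lines and their assigned window lengths, such that
$$\sum_h|C_h\cap R_h|\ge m_1+m_2-\varepsilon L,\qquad \sum_h|C_h\cap(U\setminus R_h)|\le\varepsilon L. \tag{4}$$

*Proof.* Write $\xi_x$ for the digit $t_s$ of $x\in U$, and put $r_0=\min_h|R_h|$. We first show that, with probability at least $1/2$, the double cuts with no errors at all are well spread over $U$. Talagrand's inequality will then finish the proof.

*Candidates.* Choose $J=\lfloor K/W\rfloor\ge K/(2W)$ disjoint intervals of $W$ digits, called *slots*. Define weights by the following experiment. Pick a slot uniformly, and then pick uniformly a direction centered at its midpoint. For $h=1,2$ independently, pick a line $\ell_h$ of this direction among those selected for $h$, with probability proportional to the number $r$ of points of $R_h$ on it. Given the direction, the probability of a line is at most
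$$\frac r{\varepsilon|R_h|}\le\frac{2L^2}{\varepsilon M}. \tag{5}$$

A *candidate* is an outcome $c=(\ell_1,\ell_2)$ whose lines lie in different sheets. Let $\omega(c)$ be its probability. By (5), the lines of one sheet have total probability at most $4L^2/(\varepsilon K)\le1/4$. Thus
$$\tfrac34\le\sum_c\omega(c)\le1,\qquad \omega(c)\lesssim k^{-N-1}.$$

Call $\ell_h$ *perfect* if its cut contains exactly $m_h$ points of $R_h$ and no other point of $U$. The probability of this event is the left side of (3). Let $Z_c$ be the indicator that both lines of $c$ are perfect, divided by its expectation. Put
$$X=\sum_c\omega(c)Z_c .$$
For $x\in U$ and a slot $I$, let $X_{x,I}$ be the part of this sum that comes from candidates with slot $I$ passing through the site of $x$.

*Variances.* A candidate has at most $2T\lesssim1$ sites. The number of candidates through a given site is $\lesssim k^N$. The number through two given sites is $\lesssim k^{N-1}$. Indeed, if the two sites are on different lines of the candidate, the direction determines both lines. If they are on the same line, their values of $j$ differ, so $a_2,\dots,a_{N-1}$ determine $a_1$. There are then at most $2M$ choices for the other line.

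If $c$ and $c'$ have different directions, they share at most $4N$ sites. Given the digits at those sites, $Z_c$ and $Z_{c'}$ are independent, and the conditional mean of $Z_c$ is at most $K^{4N}$. Therefore $\mathbb E Z_cZ_{c'}\le K^{4N}\lesssim1$.

If $c$ and $c'$ have the same direction, their lines are equal or disjoint, and $\mathbb E Z_cZ_{c'}$ factors over the distinct lines. A line belonging to only one candidate contributes 1. By (3), a common line, say the line $\ell_h$ of $c$, contributes at most $k^{\nu_h-\varepsilon/2}\le k^{N-1-\varepsilon/2}$. For a given $c$, the number of candidates $c'$ sharing one line with it is $\lesssim k$, and at most two share both lines. Since $\nu_1+\nu_2=N$, the sum of $\mathbb E Z_cZ_{c'}$ over all these $c'$ is $\lesssim k^{N-\varepsilon/2}$.

The variables $Z_c$ and $Z_{c'}$ are independent if the candidates have no common site. They are conditionally independent given $\xi_x$ if the only common site is that of $x$. Consequently,
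$$\operatorname{Var}X\lesssim k^{-N-1}\big(k^N+k^{N-\varepsilon/2}\big)\lesssim k^{-1}, \tag{6}$$
$$\mathbb E\operatorname{Var}(X_{x,I}\mid\xi_x)\lesssim k^{-2N-2}\,k^N\big(k^{N-1}+k^{N-\varepsilon/2}\big)\lesssim k^{-2-\varepsilon/2}. \tag{7}$$

*Conditional means.* Suppose that $x$ lies on the line $\ell_h$ of $c$. If $\xi_x$ is outside the window of that line, then
$$\mathbb E(Z_c\mid\xi_x)\le(1-\kappa/K)^{-1}\le2.$$
If $\xi_x$ is inside the window, the conditional mean is zero unless $x\in R_h$. In that case, by symmetry among the $r$ points of $R_h$ on the line, it equals
$$\frac{m_h/r}{\kappa/K}\le\frac{\Lambda K}r.$$
Exactly one line of each direction passes through $x$. Using the first bound in (5), together with $r\le2K$ and $1/J\le2W/K$, we get
$$\mathbb E(X_{x,I}\mid\xi_x)\le e_x:=\frac{2W}\varepsilon\sum_h\frac{4+\Lambda\mathbf 1_{R_h}(x)}{|R_h|}.$$
By (2),
$$\sum_{x\in U}e_x^2=O\Big(\frac{W^2\Lambda^2}{\varepsilon^2r_0}\Big)=O\Big(\frac{L^2}{\varepsilon^8r_0}\Big).$$

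Put $\alpha_x=\max_IX_{x,I}$. Then
$$\mathbb E\alpha_x^2\le2e_x^2+2\sum_I\mathbb E\operatorname{Var}(X_{x,I}\mid\xi_x).$$
Since $r_0\le|U|\lesssim k$, estimate (7) shows that the variance terms, summed over $x$, contribute at most $1/r_0$. By (6) and the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both
$$X\ge\tfrac12,\qquad \|\alpha\|_2^2=O\Big(\frac{L^2}{\varepsilon^8r_0}\Big). \tag{8}$$

*Concentration.* Let $F$ be the set of digit vectors for which no candidate satisfies (4). We may assume that it is nonempty. Take $\xi$ satisfying (8), and any $\xi'\in F$.

Consider a candidate whose lines are both perfect under $\xi$. In passing to $\xi'$, more than $\varepsilon L$ points of $U$ must enter or leave its cuts. For each such point $x$, the slot of the candidate contains $\xi_x$ or $\xi'_x$, so at most two slots are possible for a given $x$. Summing over candidates with the weights $\omega(c)Z_c(\xi)$ gives
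$$\varepsilon L\,X(\xi)\le2\sum_{x:\,\xi_x\ne\xi'_x}\alpha_x(\xi).$$
By (8), $\operatorname{dist}(\xi,F)^2=\Omega(\varepsilon^{10}r_0)$. Talagrand's inequality now yields
$$\Pr(F)\le2\exp\big(-\Omega(\varepsilon^{10}r_0)\big)\le\exp(-\varepsilon^{11}r_0). \qquad ∎$$

We say that the second line is *idle* if we take $R_2=R_1$, the same selected lines as for $h=1$, $m_2=0$, and $\kappa=0$. Condition (3) is then automatic for $h=2$, and $C_2$ is empty.

### 6.4 All Colorings at Once

Put $m^*=\lfloor L/(10\ln L)\rfloor$.

**Proposition 6.3** The digits can be chosen so that both of the following hold.

(a) For every $U\subseteq S$ with $|U|\ge\varepsilon n$ and every coloring of $U$, there are a double cut $(C_1,C_2)$ and a sign $\sigma$ such that
$$|(C_1\cup C_2)\cap U|\ge(1-O(\varepsilon))N\log_2k .$$
Moreover, with at most $\varepsilon L$ exceptions in all, the points of $C_1\cap U$ have color $\sigma$ and those of $C_2\cap U$ have color $\chi\sigma$.

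(b) For every $R\subseteq S$ with $|R|\ge\varepsilon n/L$, there is a double cut $(C_1,\emptyset)$ with
$$|C_1\cap R|\ge m^*-\varepsilon L,\qquad |C_1\setminus R|\le\varepsilon L .$$

*Proof.* The number of points of a given block on a given line is binomial, with mean at most $K^s/K^{s-1}=K$. By Chernoff's bound it exceeds $2K$ with probability at most $e^{-K/3}$. There are at most $k^{N+1}$ choices of block and line. So all blocks are regular with probability $1-o(1)$.

For the moment, fix a level $s$ and the digits $t_1,\dots,t_{s-1}$, and assume that the blocks of level $s$ are regular.

*One instance of (a).* Fix $U$ and its coloring. The blocks $B$ with $|U\cap B|\ge|U|/(2T)$ contain at least half of $U$. Take one such block and put $U_B=U\cap B$, so that $|U_B|\ge\varepsilon KM/2$. Let $R_1$ be a largest color class of $U_B$, let $\sigma$ be its color, and let $\rho=|R_1|/|U_B|$. There are three cases.

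1. If $\chi=1$, take $R_2=R_1$ and $\rho_1=\rho_2=1/2$.
2. If $\chi=-1$ and $\rho\le3/4$, take $R_2=U_B\setminus R_1$, $\rho_1=\rho$ and $\rho_2=1-\rho$.
3. If $\chi=-1$ and $\rho>3/4$, take $\rho_1=3/4$ and let the second line be idle.

In the third case, $h$ takes only the value 1 in what follows. We always have $|R_h|\ge\rho_h|U_B|$ and $1/4\le\rho_h\le3/4$. Moreover,
$$\sum_h\frac{\nu_h}{\ln(1/\rho_h)}\ge\frac N{\ln2}. \tag{9}$$
In the first case this is an equality. In the second it holds because $1/\ln(1/\rho)$ is increasing and convex on $[1/4,3/4]$, and $\rho_1\ge1/2$. In the third it follows from $2\ln(4/3)<\ln2$ and $2(N-1)\ge N$.

In each direction, select the lines for which
$$r\ge(1-2\varepsilon)\rho_h\bar r\qquad\text{and}\qquad r\ge\frac{\varepsilon|R_h|}{2M},$$
where $r$ and $\bar r$ count the points of $R_h$ and of $U_B$ on the line. The lines failing the first condition carry at most $(1-2\varepsilon)|R_h|$ points of $R_h$. Those failing the second carry at most $\varepsilon|R_h|$. So the selected lines carry at least $\varepsilon|R_h|$. On each of them, $\varepsilon^2K/16\le r\le\bar r\le2K$.

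Put
$$m_h=\left\lfloor\frac{(\nu_h-\varepsilon)L}{-\ln\big((1-2\varepsilon)\rho_h\big)}\right\rfloor=\Theta(L).$$
By (9), $m_1+m_2\ge(1-O(\varepsilon))N\log_2k$. Assign to a selected line the least odd $\kappa\ge m_hK/\bar r$, so that $m_h/2\le\kappa=O(L/\varepsilon^2)$. Take $\Lambda=2$, and let $W$ be the largest odd integer not exceeding $L/(2\varepsilon^3)$. Then (2) holds with $U_B$ in place of $U$, and $m_h/\Lambda\le\kappa\le W$.

To check (3), write $m=m_h$ and $p=\kappa/K$. We have $m\le p\bar r\le m+4$, and both $m^2/r$ and $p^2\bar r$ tend to zero. Hence
$$\binom rm\ge\frac{r^m}{2\,m!},\qquad (1-p)^{\bar r}\ge e^{-p\bar r-p^2\bar r}\ge e^{-m-5}.$$
Using $m!\le em(m/e)^m$, we find that the left side of (3) is at least
$$\frac{(r/\bar r)^m}{2e^6m}\ \ge\ \frac{k^{-\nu_h+\varepsilon}}{2e^6m}\ \ge\ k^{-\nu_h+\varepsilon/2}.$$

Thus Lemma 6.2 applies to $U_B$, and (4) gives the conclusion of (a). Different blocks use independent digits. The probability that no double cut of level $s$ serves this instance is therefore at most $\exp(-\varepsilon^{11}|U|/8)$.

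*One instance of (b).* Fix $R$. The blocks with $|R\cap B|\ge|R|/(2T)$ contain at least half of $R$. In such a block, take
$$U=B,\qquad R_1=R\cap B,\qquad m_1=m^*,\qquad W=1,\qquad \Lambda=L,$$
and let the second line be idle. Since $|R_1|\ge\varepsilon KM/(2L)$ and $|B|\le4KM$, condition (2) holds.

Select the lines with $r\ge m^*$, and assign them $\kappa=1$. The other lines of a direction carry at most $2Mm^*\le|R_1|/2$ points of $R_1$. The left side of (3) is at least
$$K^{-m^*}(1-1/K)^{2K}\ge k^{-2/5}/16,$$
which suffices because $\nu_1\ge1$. By Lemma 6.2, the probability that no double cut of level $s$ serves this instance is at most $\exp(-\varepsilon^{11}|R|/2)$.

*All instances.* The points of $S$ are named by their sites and their digits $t_0$, so the list of instances does not depend on the random digits. Fix an instance of (a) or (b) whose set has size $l$. Let $F_s$ be the event that all blocks of level $s$ are regular and that no double cut of level $s$ serves the instance. This event is determined by the digits $t_1,\dots,t_s$. We have shown that its conditional probability, given $t_1,\dots,t_{s-1}$, is at most $\exp(-\varepsilon^{11}l/8)$. Therefore
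$$\Pr(F_1\cap\dots\cap F_D)\le\exp(-D\varepsilon^{11}l/8).$$

Since $l\ge\varepsilon n/L$, the number of instances of size $l$ is at most $2(2en/l)^l\le L^{2l}$. But $D\varepsilon^{11}=\Theta(L^{2/15})$ grows faster than $\ln L$. The sum of the failure probabilities over all instances is thus $o(1)$. With probability $1-o(1)$, all blocks are regular and every instance is served. ∎

### 6.5 Building the Net

*Proof of Theorem 1.* Choose the digits as in Proposition 6.3, and place the points as in Section 6.2. Given a dichotomy of $S$, we build a function $f$ on $S$ in three stages, starting from $f=0$.

In the first stage, let $U$ be the current zero set of $f$. While $|U|\ge\varepsilon n$, take the double cut and the sign $\sigma$ given by Proposition 6.3(a), and the function $\varphi$ given by Proposition 6.1. Add to $f$ a positive multiple of $\sigma\varphi$, small enough to preserve the signs of all nonzero values. This removes $C_1\cup C_2$ from $U$, and gives the wrong sign to at most $\varepsilon L$ new points. By (1), the number of steps is at most
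$$(1+O(\varepsilon))(1-\sqrt\varepsilon)\,k .$$
Call a point *wrong* if $f$ is zero there or has the wrong sign. After this stage there are $O(\varepsilon n)$ wrong points.

The second stage runs while there are at least $2\varepsilon n/L$ wrong points. Let $R$ be a largest color class among them, with color $\sigma$. Take the double cut given by Proposition 6.3(b), and add to $f$ a positive multiple of $\sigma\varphi$, large enough to give $f$ the sign $\sigma$ on all of $C_1$. The number of wrong points falls by at least $m^*-2\varepsilon L\ge m^*/2$. So this stage has $O(\varepsilon n/m^*)=O(\varepsilon k\ln L)$ steps.

In the third stage, correct the remaining $O(\varepsilon k)$ wrong points one at a time. By Lemma 4.3, applied to the set of all $n$ positions, each costs $O(1)$ units.

Now $f$ implements the dichotomy. Each step of the first two stages contributed one unit and an element of $\mathcal G$. The sum of these elements is again in $\mathcal G$, so it costs only $O(n/K)=O(k/L^2)$ units. The total number of units is at most
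$$(1-\sqrt\varepsilon)k+O(\varepsilon k\ln L)\le k ,$$
and no direct connections have been used. Hence $\overline\mu(k,\theta,N)\ge n$. Together with (1), Remark 4.2 and Proposition 5.1, this proves the theorem. ∎

*Proof of Theorem 2.* Proposition 5.1 gives
$$\overline\mu^d(k,\vartheta,N)\le(N-1+o(1))k\log_2k.$$
With Theorem 1, this proves the last assertion.

For the first two, note that $\vartheta(x)+\vartheta(x-1)$ has two breakpoints, and that a net with $\lfloor k/2\rfloor$ units of this type is a $(k,\vartheta)$-net. Theorem 1 with $N=2$ therefore shows that $\overline\mu(k,\vartheta,2)$ meets the above upper bound to leading order. Both limits follow. ∎

## 7 Conclusions and Remarks

Sigmoids and direct connections give the same leading term in the planar lower bounds of [14], but their effects on the VC dimension are different. For any piecewise polynomial sigmoid $\theta$, the three quantities
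$$\overline\mu(k,\mathcal H,2),\qquad \overline\mu^d(k,\mathcal H,2),\qquad \overline\mu(k,\theta,2)$$
are asymptotically in the proportion $1:1:2$. For each fixed $N\ge2$, the function $\pi$ already has the largest leading constant among all piecewise polynomial activations. The hypothesis $N\ge2$ is needed, since a one-input net with such an activation has only $O(k)$ sign changes.

Up to a constant, a unit of type $\pi$ is a pair of rectifiers with the same input weights and opposite output weights. By Theorem 2, for two inputs, tying the units in pairs in this way does not change the leading term of the VC dimension, although it halves the number of weights.

Our bounds are asymptotic. The proof gives a relative error $O((\ln k)^{-1/60})$ in Theorem 1, and it uses weights of widely different sizes together with exact cancellation.

Two questions remain open. The first is whether the standard sigmoid $1/(1+e^{-x})$ also at least doubles the planar VC dimension. Our construction needs two singular points and does not apply to it. The second is whether the coefficient $N+1$ in Theorem 3 is attained when $N\ge2$. In the plane, the bounds are now
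$$4\lfloor k/2\rfloor\le\mu^d(k,\mathcal H,2)\le3k+4 .$$
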